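\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\un}{\underline{n}}

\title{A conservation argument for fixed-cycle intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Boon and van Leeuwaarden for the generating function of the steady-state queue length at a fixed-cycle traffic light. As in their theorem, arrivals may be arbitrarily dependent within a cycle and are independent and identically distributed across cycles. The proof follows a single count: vehicles in the queue, plus green slots elapsed, plus vehicles still to arrive in the cycle. This count can change only during the part of the green period in which the queue is empty. Its change over the whole cycle gives the denominator of the formula, and its change over that part gives the numerator. When the mean number of arrivals per cycle is below the number of green slots, we also show that the steady state exists and that a nonsingular linear system determines the unknown probabilities in the formula.
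\end{abstract}

\section{Introduction}\label{sec:intro}

Vehicles leave a signalized intersection in platoons, so the next intersection receives traffic that is correlated from one time slot to the next. To analyze networks of such intersections, Boon and van Leeuwaarden \cite{BvL} extended the fixed-cycle traffic-light (FCTL) queue to independent cycles with a common but arbitrary joint distribution of the arrivals within a cycle. Their main result, \cite[Theorem~3.4]{BvL}, expresses the probability generating function (pgf) of the steady-state queue length in terms of finitely many boundary probabilities. This paper gives a simpler proof of that theorem in its full generality.

\vspace{.3cm}
\noindent{\bf Generating functions for one intersection.}
For independent and identically distributed (i.i.d.) arrivals per slot, the pgf goes back to Darroch \cite{darroch}; see also van Leeuwaarden \cite{vL}. It is found by relating the pgfs in consecutive slots, which requires the arrivals in a slot to be independent of the current queue. The later work on contour integrals \cite{BJLT} and on multiple lanes \cite{TB} also assumes independent arrivals during the green period. The only proof that we know for general dependence within a cycle is the one in \cite{BvL}. It classifies lattice paths by three nested families of sets and rearranges multiple series over these sets. This yields one lemma for the green slots and another for the red slots, from which the theorem follows.

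\vspace{.3cm}
\noindent{\bf Conservation argument.}
We replace this calculation by the observation that one integer-valued count is constant until the queue clears, and constant again during the red period. The observation concerns a single sample path, so dependence between slots does not affect it. No series have to be rearranged and no intermediate pgfs are needed. Lattice paths appear only because the statement of the theorem contains them.

The closest precursor is \cite[Remark~3.5]{BvL}. Having derived the theorem, the authors there write the terms of its numerator as expectations, and interpret them as corrections for the cycles in which the queue clears. We use those same expectations. What we add is the conserved count, which proves this interpretation directly and so makes the preceding derivation unnecessary. Our final step, balancing pgfs over one cycle, has been standard since Bailey's work on bulk service \cite{bailey}.

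\vspace{.3cm}
\noindent{\bf Outline of the paper.}
Section~\ref{sec:model} describes the model and shows the count in an example. Section~\ref{sec:main} contains the result, whose entire proof is Subsection~\ref{sec:proof}. Section~\ref{sec:conclusions} concludes. The appendices are not used in that proof. They show, for mean arrivals below capacity, that the steady state exists and how its boundary probabilities are determined.

\section{FCTL queue with correlated arrivals}\label{sec:model}

\subsection{Model description}

We work with the model of \cite{BvL}, and write $\N=\{0,1,2,\dots\}$.

\begin{assumption}[Discrete time]\label{ass:time}
A cycle consists of $g\ge1$ green slots followed by $r\ge0$ red slots, and $c=g+r$. One vehicle leaves in each green slot that starts with a nonempty queue. Delayed arrivals are added to the queue when their slot ends.
\end{assumption}

\begin{assumption}[FCTL rule]\label{ass:fctl}
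If a green slot starts with an empty queue, its arrivals cross without delay. All other arrivals are delayed.
\end{assumption}

\begin{assumption}[Correlated arrivals]\label{ass:arrivals}
Let $Y_{k,n}\in\N$ count the arrivals in slot $k$ of cycle $n$. The vectors $(Y_{1,n},\dots,Y_{c,n})$, $n=1,2,\dots$, are i.i.d.\ and independent of the initial queue. Their joint pgf $Y(y_1,\dots,y_c)$ is arbitrary.
\end{assumption}

Let $X_{k,n}$ be the queue length after $k$ slots of cycle $n$, with $X_{0,n+1}=X_{c,n}$. We drop the index $n$ when considering one cycle. For $k=1,\dots,c$,
\begin{equation}\label{eq:rec}
X_k=\begin{cases}
X_{k-1}+Y_k-1 & \text{if $k\le g$ and $X_{k-1}>0$},\\
0 & \text{if $k\le g$ and $X_{k-1}=0$},\\
X_{k-1}+Y_k & \text{if $k>g$}.
\end{cases}
\end{equation}
By Assumption~\ref{ass:arrivals}, $X_0$ is independent of $(Y_1,\dots,Y_c)$, and $(X_{0,n})_{n\ge1}$ is a Markov chain. The queue is in \emph{steady state} if $X_0$ has a stationary distribution of this chain, that is, if $X_c$ and $X_0$ have the same distribution.

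\subsection{Motivating example}

Let $S_k=Y_{k+1}+\dots+Y_c$ be the number of vehicles that arrive in the cycle after slot $k$, and define the count
\begin{equation}\label{eq:U}
U_k=X_k+\min(k,g)+S_k,\qquad k=0,\dots,c.
\end{equation}
Table~\ref{tbl:example} follows one cycle. The count stays at $8$ until the queue clears, after slot $3$. It varies during the remaining green slots, and then stays at $7$ through the red period.

\begin{table}[ht]
\[
\begin{array}{l|c|ccc|cc|cc}
\hline
 & \text{start} & \multicolumn{3}{c|}{\text{green, queue}} & \multicolumn{2}{c|}{\text{green, no queue}} & \multicolumn{2}{c}{\text{red}}\\
k & 0&1&2&3&4&5&6&7\\
\hline
Y_k & &1&0&0&3&0&1&1\\
X_k &2&2&1&0&0&0&1&2\\
\min(k,g)&0&1&2&3&4&5&5&5\\
S_k &6&5&5&5&2&2&1&0\\
\hline
U_k &8&8&8&8&6&7&7&7\\
\hline
\end{array}
\]
\caption{The count $U_k$ in a cycle with $g=5$ and $r=2$.}\label{tbl:example}
\end{table}

\section{Analytic solution}\label{sec:main}

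Subsection~\ref{sec:prelim} recalls the notation in which \cite{BvL} states the theorem, and Subsection~\ref{sec:proof} proves it. Subsection~\ref{sec:slots} deduces the pgfs at the other slots.

\subsection{Preliminaries}\label{sec:prelim}

Throughout, $|z|\le1$ and $0^0=1$. Put $X_k(z)=\E[z^{X_k}]$, $q_l=\P(X_0=l)$ and
\[
A(z)=Y(z,\dots,z)=\E[z^{S_0}].
\]
We write $\E_l$ for expectation in a cycle started from $X_0=l$, and $\E[\,\cdot\,;B]$ for expectation restricted to the event $B$.

For $0\le j<g$ and $l\in\N$, let $\G_{j,l}$ be the finite set of vectors $\un=(n_1,\dots,n_j)\in\N^j$ for which the path
\[
m\mapsto l+n_1+\dots+n_m-m
\]
is positive for $0\le m<j$ and zero for $m=j$. This set is empty if $l>j$, and $\G_{0,0}$ consists of the empty vector. Let $h_g(u,y_{g+1},\dots,y_c,\un)$ be $u^{j-g}$ times the coefficient of $y_1^{n_1}\cdots y_j^{n_j}$ in
\[
Y(y_1,\dots,y_j,u,\dots,u,y_{g+1},\dots,y_c).
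\]
(In \cite{BvL} this coefficient is written as a derivative at zero.) Finally, define
\begin{equation}\label{eq:zeta}
\zeta_l(z)=\sum_{j=0}^{g-1}\sum_{\un\in\G_{j,l}}z^g\big(h_g(1,z,\dots,z,\un)-h_g(z,z,\dots,z,\un)\big),
\end{equation}
extended to $z=0$ by continuity. For $l\ge g$ the sum is empty, so $\zeta_l=0$. Since the coefficients of $Y$ are probabilities, \eqref{eq:zeta} says that
\begin{equation}\label{eq:zetaE}
\zeta_l(z)=\sum_{j=0}^{g-1}\E\big[z^{g+S_g}-z^{j+S_j};\ (Y_1,\dots,Y_j)\in\G_{j,l}\big].
\end{equation}

\subsection{Generating function solution}\label{sec:proof}

Start a cycle from $X_0=l$. Let $G$ be the first $k\in\{0,\dots,g\}$ with $X_k=0$, and put $G=g$ if there is none. This is the effective green time of \cite{broek}.

In a red slot, the $Y_k$ arrivals move from the last term of \eqref{eq:U} to the first. In a green slot that starts with a queue they do the same, and one unit moves from the first term to the second. Neither kind of slot changes the sum, so
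\begin{equation}\label{eq:conservation}
U_G=U_0=l+S_0,\qquad U_g=U_c=X_c+g.
\end{equation}

For $m\le G$ we have $X_m=l+Y_1+\dots+Y_m-m$. Hence, for $j<g$, the event in \eqref{eq:zetaE} is $\{G=j\}$. On this event $X_j=X_g=0$, so the two exponents in \eqref{eq:zetaE} are $U_g$ and $U_G$. The remaining event $\{G=g\}$ can be included, because there $z^{U_g}-z^{U_G}=0$. Together with \eqref{eq:conservation}, this gives
\[
\zeta_l(z)=\E_l\big[z^{U_g}-z^{U_G}\big]=\E_l\big[z^{X_c+g}-z^{l+S_0}\big],
\]
which proves the following lemma.

\begin{lemma}\label{lem:row}
For every $l\in\N$ and $|z|\le1$,
\begin{equation}\label{eq:row}
\zeta_l(z)=z^g\,\E_l[z^{X_c}]-z^lA(z).
\end{equation}
\end{lemma}

Multiply \eqref{eq:row} by $q_l$ and sum over $l$. As $X_0$ is independent of the arrivals and $\zeta_l=0$ for $l\ge g$, we get
\begin{equation}\label{eq:balance}
\sum_{l=0}^{g-1}q_l\zeta_l(z)=z^gX_c(z)-A(z)X_0(z).
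\end{equation}
In steady state $X_c(z)=X_0(z)$, and this completes the proof of the main result.

\begin{theorem}[{\cite[Theorem~3.4]{BvL}}]\label{thm:main}
Under Assumptions \ref{ass:time}--\ref{ass:arrivals}, in steady state, and with $\zeta_l$ as in \eqref{eq:zeta},
\begin{equation}\label{eq:main}
X_0(z)=\frac{\sum_{l=0}^{g-1}q_l\zeta_l(z)}{z^g-Y(z,\dots,z)}
\end{equation}
for all $|z|\le1$ at which the denominator is nonzero. With the denominator multiplied out, the identity holds for all $|z|\le1$.
\end{theorem}

\begin{remark}
The proof needs no moment conditions, and \eqref{eq:balance} holds for any distribution of $X_0$. Lemma~\ref{lem:row} also shows what the lattice path sum $\zeta_l$ represents. Apart from the factor $z^g$ and the explicit term $z^lA(z)$, it is the pgf of row $l$ of the transition matrix of $(X_{0,n})$.
\end{remark}

\begin{remark}
The slots $k$ with $G<k\le g$ are the green slots with $X_{k-1}=0$. Writing $z^{U_g}-z^{U_G}$ as a telescoping sum over these slots gives
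\[
\sum_{l=0}^{g-1}q_l\zeta_l(z)=\sum_{k=1}^{g}\E\big[z^{k-1+S_k}(z-z^{Y_k});\ X_{k-1}=0\big].
\]
If $Y_1,\dots,Y_c$ are independent with pgfs $Y_k(z)$, the $k$th term factorizes as
\[
\P(X_{k-1}=0)\,z^{k-1}\big(z-Y_k(z)\big)\prod_{i=k+1}^cY_i(z).
\]
This recovers \cite[Remark~3.6]{BvL} and, for i.i.d.\ slots, the classical formula \cite{darroch,vL}.
\end{remark}

\subsection{Queue length distribution}\label{sec:slots}

Fix $1\le k\le c$ and put $k'=\min(k,g)$. The first $k$ slots can be viewed as a shorter cycle with $k'$ green and $k-k'$ red slots. Let $\zeta_{l,k}$ be the function \eqref{eq:zeta} for that cycle. Since \eqref{eq:balance} does not require stationarity, it applies to the shorter cycle and gives
\[
z^{k'}X_k(z)=X_0(z)\,Y(\underbrace{z,\dots,z}_{k},1,\dots,1)+\sum_{l=0}^{k'-1}q_l\,\zeta_{l,k}(z).
\]
For $k\le g$ this is Lemma~3.2 of \cite{BvL}, and for $k>g$ it is Lemma~3.3. Thus both lemmas on which the original proof rests are special cases of \eqref{eq:balance}.

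\section{Conclusions}\label{sec:conclusions}

When cycles are i.i.d., the steady-state pgf of the FCTL queue follows from the pathwise identity $z^{U_c}-z^{U_0}=z^{U_g}-z^{U_G}$, whatever the dependence within a cycle. The expectation of the left side is $(z^g-A(z))X_0(z)$, and that of the right side is the numerator of \eqref{eq:main}. The network decomposition of \cite{BvL}, which builds on this formula, is an approximation, and we make no claim about its accuracy.

\appendix

\section{Existence of the steady state}\label{app:existence}

In \cite{BvL} the existence of a steady state is taken as given. We verify it under Assumptions \ref{ass:time}--\ref{ass:arrivals} and the condition
\begin{equation}\label{eq:stab}
\eta:=g-\E[S_0]>0,
\end{equation}
using a drift argument as in Foster \cite{foster} and monotonicity as in Loynes \cite{loynes}.

Since $X_c\le X_0+S_0$, we may differentiate \eqref{eq:row} at $z=1$ from the left. With $b_l=\zeta_l'(1)$, which is zero for $l\ge g$, this gives $\E_l[X_c]-l=b_l-\eta$. For a queue that starts empty we therefore have
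\[
0\le\E[X_{0,N+1}]=\sum_{n=1}^N\sum_{l=0}^{g-1}b_l\,\P(X_{0,n}=l)-N\eta\qquad\text{for all }N.
\]
So for some $l<g$ the probability $\P(X_{0,n}=l)$ does not tend to zero. Such a state is positive recurrent, and hence a stationary distribution exists.

Next, feed the same arrivals to two queues with different initial lengths. The right side of \eqref{eq:rec} is nondecreasing in $X_{k-1}$, so the queues stay ordered. If the longer queue had $X_{g,n}>0$ for all $n$, its length would change by $\sum_kY_{k,n}-g$ in every cycle $n$. By \eqref{eq:stab} and the strong law of large numbers, these changes almost surely sum to $-\infty$, which is impossible. So almost surely some green period ends with both queues empty, and from then on they coincide. Starting one of them in a stationary distribution proves the following.

\begin{proposition}\label{prop:existence}
Under \eqref{eq:stab}, the chain $(X_{0,n})$ has a unique stationary distribution $(q_l)$, and converges to it in total variation from every initial distribution.
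\end{proposition}

\section{Boundary probabilities}\label{app:boundary}

In \cite{BvL}, the probabilities $q_0,\dots,q_{g-1}$ are computed from a linear system built on the zeros of $D(z)=z^g-A(z)$. Its nonsingularity is not proved there. We prove it for a version of the system that also allows multiple zeros and a zero at the origin. Results of this kind for $M/G/1$-type chains, and their link with bounded solutions of the chain's equations, are due to Gail et al.\ \cite{GHST,GHT}. The count of the zeros is also known \cite{AvLW}. We include the arguments for completeness, and assume \eqref{eq:stab} throughout.

\paragraph{Zeros.}
The derivative $D'$ is continuous on the closed unit disk. If $D(w)=0$ and $|w|=1$, then $\E[w^{S_0}]=w^g$ forces $w^{S_0}=w^g$ almost surely, so $wD'(w)=\eta w^g\ne0$. Zeros on the circle are thus simple. Let $\Z$ be the set of pairs $(w,s)$, where $w\ne1$ is a zero of $D$ with $|w|\le1$, and $s\in\N$ is less than its multiplicity.

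For $0<t<1$, Rouch\'e's theorem gives $D_t(z)=z^g-tA(z)$ exactly $g$ zeros in the open disk. Let $t\uparrow1$ along a sequence for which they all converge; their limits are zeros of $D$. By Hurwitz's theorem, an interior zero of $D$ attracts as many of them as its multiplicity. A zero $w$ on the circle attracts at most one. Indeed, for $t$ near $1$ we have $|D_t'-D'(w)|<|D'(w)|/2$ on a fixed convex neighborhood of $w$ in the closed disk, so that $D_t$ is injective there and has nonzero derivative. Hence $|\Z|\ge g-1$.

\paragraph{Equations.}
Put $\psi_l(z)=\E_l[z^{X_c}]-z^l$. By Lemma~\ref{lem:row},
\begin{equation}\label{eq:psi}
z^g\psi_l(z)=\zeta_l(z)-z^lD(z),\qquad\text{and so}\qquad \psi_l(z)=-z^{l-g}D(z)\quad\text{for }l\ge g.
\end{equation}
Stationarity says that $\sum_{l\ge0}q_l\psi_l=0$. Therefore
\[
\sum_{l<g}q_l\psi_l(z)=D(z)\sum_{l\ge g}q_lz^{l-g},
\]
and the left side vanishes at each zero of $D$ to at least the same order. Moreover, dividing \eqref{eq:balance} by $z-1$ and letting $z\uparrow1$ gives $\sum_{l<g}q_lb_l=\eta$. Writing $\psi_l^{(s)}$ for the $s$th derivative, we have
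\begin{equation}\label{eq:system}
\sum_{l=0}^{g-1}q_lb_l=\eta,\qquad \sum_{l=0}^{g-1}q_l\psi_l^{(s)}(w)=0\quad\text{for }(w,s)\in\Z.
\end{equation}

\paragraph{Independence.}
Suppose that a finite linear combination of the rows of \eqref{eq:system} vanishes:
\[
\gamma b_l+L\psi_l=0\quad(0\le l<g),\qquad\text{where}\quad Lf=\sum_{(w,s)\in\Z}\gamma_{w,s}f^{(s)}(w).
\]
Multiplying by $q_l$ and summing gives $\gamma\eta=0$, so $\gamma=0$. Thus $L\psi_l=0$ for $l<g$, and by \eqref{eq:psi} also for $l\ge g$.

The sequence $u(l)=L(z^l)$ is bounded, since $s>0$ occurs only for $|w|<1$. Applying $L$ term by term, $L\psi_l=0$ becomes $u(l)=\E_l[u(X_c)]$. Iterating this and using Proposition~\ref{prop:existence}, we find that $u(l)$ equals the constant $\kappa=\sum_mq_mu(m)$. Hence $Lp=\kappa\,p(1)$ for every polynomial $p$. By Hermite interpolation, $p(1)$ and any finitely many of the values $p^{(s)}(w)$ can be prescribed freely, so all $\gamma_{w,s}$ are zero.

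The rows of \eqref{eq:system} are therefore linearly independent. There are at least $g$ of them and they have $g$ entries, which proves the following.

\begin{proposition}\label{prop:system}
Under \eqref{eq:stab}, the system \eqref{eq:system} has exactly $g$ equations, and the stationary probabilities $q_0,\dots,q_{g-1}$ are its unique solution.
\end{proposition}

\begin{remark}
By \eqref{eq:psi}, replacing $\psi_l$ by $\zeta_l$ at a zero $w\ne0$ gives equivalent equations. So if \eqref{eq:stab} holds, $A(0)>0$ and the zeros are simple, the system (3.17) of \cite{BvL} is nonsingular. At the origin the replacement can lose information. For example, take $g=2$, $r=1$ and $(Y_1,Y_2,Y_3)=(0,0,1)$. Then $D(z)=z^2-z$, and both $\zeta_0(z)=z^3-z$ and $\zeta_1(z)=z^3-z^2$ vanish at $0$, so that system has a zero row. In contrast, \eqref{eq:system} reads $2q_0+q_1=1$ and $-q_0=0$.
\end{remark}

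\end{document}
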